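# Credible Label Sets under Case-Base Maintenance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hüllermeier's instance-based method predicts a set of labels using a similarity profile with $m$ steps. If every case is stored, at most $2m\ln n$ of its first $n$ predictions are wrong on average. We ask what remains of this guarantee when an arbitrary maintenance policy rejects and deletes cases. For fixed $m$, the worst-case expected number of errors is asymptotic to $m\sqrt{n/2}\,\ln n$. For growing $m$, the worst-case proportion of errors vanishes if and only if $m=o(\sqrt n)$. Keeping each new case for just one step lowers the number of errors to order $mn^{1/3}$, and storing exactly the misclassified cases gives order $\sqrt{mn}$. All these rates are attained with real-valued labels.

## 1 Introduction

Instance-based learning (IBL) answers a query by consulting similar cases held in a memory [1]. Hüllermeier [8] turned this principle into a set-valued predictor. His method learns a *similarity profile*, a step function that bounds the similarity of two labels from below in terms of the similarity of their instances. Every stored case then excludes some labels for the query, and the remaining ones form the *credible label set*. For a profile with $m$ steps, the $t$th prediction misses the true label with probability at most $2m/t$, whatever the distribution and the similarity measures.

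This guarantee concerns a learner that stores everything. Practical systems admit cases selectively and delete old ones [1, 7, 13]. Such strategies are mentioned in [8, Section 5.2] but left out of the analysis. They look harmless, because removing a case can only enlarge a credible set. However, the profile is learned by comparing new cases with stored ones, so a policy that controls the memory also controls how fast the profile is corrected.

In this paper we determine how many errors maintenance can cause. The table shows the worst-case expected number of errors in $n$ steps, for $2\le m=o(\sqrt n)$.

| Policy | Errors | Source |
|---|---|---|
| Store everything | at most $2m\ln n$ | [8] |
| Arbitrary | $(1+o(1))\,m\sqrt{2n}\,\ln(\sqrt n/m)$ | Theorem 3 |
| Arbitrary, but keep the last $w$ cases, $1\le w\le n/\ln^6 n$ | $\Theta(m(n/w)^{1/3})$ | Theorem 8 |
| Store exactly the errors | $\Theta(\sqrt{mn})$ | Theorem 9 |

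Credible sets were developed further in [9, 10], and margin bounds for related inference schemes appear in [2]. We know of no earlier bound for a memory that is edited in a data-dependent way while the profile is being learned. For online learning with pairwise losses, Kar et al. [11] analyze buffers whose maintenance ignores the content of the cases. Block et al. [3] find a jump from logarithmic to square-root error when an adversary perturbs the distribution of the data. Here the data remain i.i.d.

The closest probabilistic result is due to Samuels and Steele [12]: an optimal online selection from $n$ i.i.d. continuous variables yields an increasing subsequence of expected length $(1+o(1))\sqrt{2n}$. Our main lower bound uses their selection rule. Our upper bound charges a price for raising a threshold, in the spirit of the knapsack relaxations of their problem [4, 5]. The new difficulty is that a stored case acts as an arbitrary function of the query, and that many such functions are active at once.

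Sections 2 and 3 introduce the model and state the main theorem. Section 4 proves a general inequality, which is applied to arbitrary policies in Section 5. Restricted policies are treated in Section 6.

## 2 Preliminaries

Let $\mathcal X$ be an instance space and $\mathcal L$ a set of labels. They carry measurable, reflexive and symmetric similarity measures $\sigma_{\mathcal X}$ and $\sigma_{\mathcal L}$ with values in $[0,1]$. The cases $z_t=\langle x_t,\lambda_t\rangle$, $t\ge1$, are i.i.d. with law $\mu$. Cases with different arrival times count as distinct even if their values agree.

Fix $0=\alpha_0<\dots<\alpha_m=1$. Put $A_k=[\alpha_{k-1},\alpha_k)$ for $k<m$ and $A_m=[\alpha_{m-1},1]$. A profile $h$ takes a value $\beta_k$ on $A_k$. Given a memory $M$ of cases, the credible set for a query $x$ is

$$C(x)=_{\rm def}\{\lambda\in\mathcal L \mid \sigma_{\mathcal L}(\lambda,\lambda_i)\ge h(\sigma_{\mathcal X}(x,x_i))\text{ for all }z_i\in M\}. \tag{1}$$

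We work with the *thresholds* $1-\beta_k$ and the dissimilarities

$$d_k(\langle x,\lambda\rangle,\langle x',\lambda'\rangle)=_{\rm def}(1-\sigma_{\mathcal L}(\lambda,\lambda'))\cdot\mathbb I_{A_k}(\sigma_{\mathcal X}(x,x')).$$

A maximum over the empty set is $0$, and $y_+=\max\{y,0\}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute, and in the theorems $n$ exceeds an absolute constant.

Call a member of a finite set of cases *$k$-essential* if its removal lowers the maximum of $d_k$ over pairs from that set. Such a case belongs to every maximizing pair. This gives the following fact, from which the bound $2m/t$ follows.

**Observation 1** *At most two members of a set are $k$-essential. Hence the last of $j$ exchangeable cases is $k$-essential with probability at most $2/j$.* □

## 3 Maintenance Policies

Learning starts with the memory $M_0=\emptyset$ and the thresholds $\theta_{k,0}=0$. Step $t$ has three parts:

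- The set $C(x_t)$ is predicted from $M_{t-1}$ and the current profile, and $\lambda_t$ is revealed.
- The profile is updated by the incremental rule of [8], which in our notation reads
$$\theta_{k,t}=\max\Big\{\theta_{k,t-1},\ \max_{a\in M_{t-1}}d_k(a,z_t)\Big\}. \tag{2}$$
- A *policy* chooses the new memory $M_t\subseteq M_{t-1}\cup\{z_t\}$.

The policy may be randomized and may know $\mu$, $n$ and the whole past. We only require that $z_{t+1}$ be independent of the history $\mathcal F_t$ of the first $t$ steps.

Step $t$ is an *error* if $\lambda_t\notin C(x_t)$. By (1) and (2), this happens exactly when $\theta_{k,t}>\theta_{k,t-1}$ for some $k$. We then speak of an error of *type $k$*.

Two features of the model are needed for any guarantee. First, the profile survives deletions. If it were recomputed from a memory holding one case, it would be identically $1$. Second, deletions are final.

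**Observation 2** *If discarded cases may be restored, the expected number of errors can be at least $(1/4-o(1))n$.*

*Proof.* Take a single instance and $\sigma_{\mathcal L}(\lambda,\lambda')=1-|\lambda-\lambda'|$. Let the label be $0$ with probability $1/2$, and uniform on $[2/3,1]$ otherwise. Keep the memory empty for $\lfloor n/2\rfloor$ steps. Then restore the cases with nonzero labels one at a time, in increasing order, moving on whenever the label $0$ arrives. Each such arrival is an error until the supply is exhausted. □

Let $W(n,m)$ be the supremum of the expected number of errors in $n$ steps, taken over all spaces, similarity measures, distributions and policies. Our results hold for every partition into $m$ intervals.

**Theorem 3** *Let $\ell=\ln(1+\sqrt n/m)$. For all $m\ge1$,*

$$W(n,m)=m\sqrt{2n}\,\big(\ell+O(\ln(2+\ell))\big)\qquad\text{and}\qquad W(n,m)=\Theta(m\sqrt n\,\ell).$$

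*The lower bounds hold for $\mathcal X=\mathcal L=[0,1]$, with both similarities equal to one minus the distance, and with at most one stored case.*

**Corollary 4** *The worst-case expected proportion of errors tends to $0$ if and only if $m=o(\sqrt n)$. For fixed $m$, $W(n,m)\sim m\sqrt{n/2}\,\ln n$.* □

With a full memory, $m=o(n)$ suffices for a vanishing proportion of errors. Thus no policy can destroy credibility in the long run, but a policy can square the number of observations needed to reach it.

## 4 Hazard Measures

We consider one threshold at a time, in slightly greater generality. Let $d$ be a measurable function of two cases with values in $[0,1]$, not necessarily symmetric. For a finite set $M$ of cases and $\tau\in[0,1]$, put

$$g_M(z)=_{\rm def}\max_{a\in M}d(a,z),\qquad q_M(\tau)=_{\rm def}\mu\{z\mid g_M(z)>\tau\}.$$

A *threshold process* starts from a given finite $M_0$ and a given $\theta_0\in[0,1]$. It consists of adapted memories and thresholds such that

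$$M_t\subseteq M_{t-1}\cup\{z_t\},\qquad 1\ge\theta_t\ge\max\{\theta_{t-1},g_{M_{t-1}}(z_t)\}.$$

Step $t$ is a *hit* if $g_{M_{t-1}}(z_t)>\theta_{t-1}$.

Fix $\varepsilon>0$. Since $q_M$ is nonincreasing and right-continuous, the formula

$$\nu_M(\tau,\tau']=_{\rm def}\ln\frac{\varepsilon+q_M(\tau)}{\varepsilon+q_M(\tau')} \tag{3}$$

defines a measure on $(0,1]$. We call it the *hazard measure* of $M$. For $M=\{a\}$ we write $q_a$ and $\nu_a$.

**Lemma 5** $\ \nu_{M\cup M'}(\tau,\tau']\le\nu_M(\tau,\tau']+\nu_{M'}(\tau,\tau']$.

*Proof.* We have

$$\nu_M(\tau,\tau']=\ln\Big(1+\frac{\mu\{\tau<g_M\le\tau'\}}{\varepsilon+q_M(\tau')}\Big).$$

For $M\cup M'$, the numerator is at most the sum of the two numerators, and the denominator is at least each of the two denominators. Now use $1+y+y'\le(1+y)(1+y')$. □

We split the hazard of a single case into *layers*. Choose $0=\delta_0<\delta_1<\dots<\delta_J$ with $\delta_J\ge1$. Define $\nu_a^j$ by (3), with $q_a$ clipped to the interval $[\delta_{j-1},\delta_j]$. Then $\nu_a=\sum_j\nu_a^j$, and $\nu_a^j$ has total mass at most

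$$\ell_j=_{\rm def}\ln\frac{\varepsilon+\delta_j}{\varepsilon+\delta_{j-1}}.$$

Let $\bar\nu^j=\int\nu_a^j\,\mu(da)$ and $V_j=\bar\nu^j(\theta_0,1]$.

**Lemma 6** *Let $u$ be the expected number of hits in $n\ge1$ steps. Put $c=\ln(1+u/(n\varepsilon))$ and $c_0=\ln(1+q_{M_0}(\theta_0)/\varepsilon)$. Then*

$$u\le c_0+n\varepsilon c+\sum_{j=1}^J\sqrt{2nV_j(\ell_j+2c)}. \tag{4}$$

*If no new case is ever admitted, the sum can be omitted.*

*Proof.* Write $Q_t=q_{M_t}(\theta_t)$ and $c_t=\ln(1+Q_t/\varepsilon)$. Then $u=\sum_{t=0}^{n-1}\mathsf EQ_t$, and Jensen's inequality gives

$$\sum_{t=0}^{n-1}\mathsf Ec_t\le nc. \tag{5}$$

*Step 1: Hits consume hazard.* Let $H_t=\nu_{M_{t-1}}(\theta_{t-1},\theta_t]$. Condition on $\mathcal F_{t-1}$, and abbreviate $q=q_{M_{t-1}}$ and $Q=Q_{t-1}$. The variable $g_{M_{t-1}}(z_t)$ has the law of $\min\{\tau\mid q(\tau)\le U\}$, where $U$ is uniform on $[0,1]$. So $q(\theta_t)$ is stochastically at most $\min\{Q,U\}$, and

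$$\mathsf E(H_t\mid\mathcal F_{t-1})\ge\int_0^Q\ln\frac{\varepsilon+Q}{\varepsilon+v}\,dv=Q-\varepsilon c_{t-1}.$$

Together with (5), this yields

$$u\le \mathsf E\sum_{t=1}^nH_t+n\varepsilon c. \tag{6}$$

*Step 2: The present memory supplies little hazard.* For $0\le t\le T\le n$, put

$$S_{t,T}=\sum_{s=t+1}^T\nu_{M_{s-1}\cap M_t}(\theta_{s-1},\theta_s].$$

Deletions are final, so the sets $M_{s-1}\cap M_t$ decrease with $s$. In particular, $q_{M_s\cap M_t}(\theta_s)\le q_{M_{s-1}\cap M_t}(\theta_s)$ for $s>t$. Telescoping (3) therefore gives

$$S_{t,T}\le c_t. \tag{7}$$

If nothing is admitted, then $\sum_tH_t=S_{0,n}\le c_0$. With (6), this proves the last assertion of the lemma.

In general, for $s>t\ge1$ the set $M_{s-1}\cap M_t$ equals $M_{s-1}\cap M_{t-1}$, possibly with $z_t$ added. By Lemma 5,

$$H_t+S_{t,T}\le S_{t-1,T}+\nu_{z_t}(\theta_{t-1},\theta_T]. \tag{8}$$

*Step 3: A potential.* Choose prices $\gamma_j>0$, let $\omega=\sum_j\gamma_j\bar\nu^j$, and define

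$$\Phi_t=\max_{t\le T\le n}\big(S_{t,T}-\omega(\theta_t,\theta_T]\big).$$

This quantity depends on the future, and we use it only in pathwise inequalities. By (7), $0\le\Phi_t\le c_t$. For $T\ge t\ge1$ and $y=\omega(\theta_{t-1},\theta_T]$, we have

$$S_{t-1,T}-y\le\min\{\Phi_{t-1},\,c_{t-1}-y\}\le\Phi_{t-1}-(y-c_{t-1})_+.$$

Combining this with (8) and maximizing over $T$ gives

$$H_t+\Phi_t-\omega(\theta_{t-1},\theta_t]\le\Phi_{t-1}+G_t,$$

where

$$G_t=\sup_{\tau\ge\theta_{t-1}}\Big(\nu_{z_t}(\theta_{t-1},\tau]-\big(\omega(\theta_{t-1},\tau]-c_{t-1}\big)_+\Big).$$

Unlike the potential, $G_t$ depends only on $\mathcal F_{t-1}$ and $z_t$. Summing over $t$, we obtain

$$\sum_{t=1}^nH_t\le c_0+\sum_j\gamma_jV_j+\sum_{t=1}^nG_t. \tag{9}$$

*Step 4: A new case adds little.* Condition on $\mathcal F_{t-1}$ and put

$$F_j(\tau)=\bar\nu^j(\theta_{t-1},\tau],\qquad \psi_j(y)=\Big(1-\frac{(\gamma_jy-c_{t-1})_+}{\ell_j}\Big)_+.$$

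For $y_j\ge0$ we have $(\sum_jy_j-c_{t-1})_+\ge\sum_j(y_j-c_{t-1})_+$. For $0\le v\le\ell_j$ we have $v-(\gamma_jy-c_{t-1})_+\le v\psi_j(y)$. Since $\psi_j\circ F_j$ is nonnegative and nonincreasing, it follows that

$$G_t\le\sum_j\sup_\tau\ \nu^j_{z_t}(\theta_{t-1},\tau]\,\psi_j(F_j(\tau))\le\sum_j\int_{(\theta_{t-1},1]}\psi_j(F_j(\tau))\,\nu^j_{z_t}(d\tau).$$

The conditional expectation of the $j$th integral is

$$\int\psi_j(F_j)\,dF_j\le\int_0^\infty\psi_j(y)\,dy=\frac{c_{t-1}+\ell_j/2}{\gamma_j}.$$

The inequality also holds if $F_j$ has jumps, because $F_j(F_j^{-1}(y))\ge y$ for the quantile function $F_j^{-1}$. Now (5), (6) and (9) give

$$u\le c_0+n\varepsilon c+\sum_j\Big(\gamma_jV_j+\frac{n(c+\ell_j/2)}{\gamma_j}\Big).$$

Taking the infimum over the prices proves (4). □

## 5 Arbitrary Policies

This section proves Theorem 3.

### 5.1 The upper bound

Let $y_k\sqrt n$ be the expected number of errors of type $k$, and let $y$ be the average of $y_1,\dots,y_m$. The expected number of errors is at most $m\sqrt n\,y$.

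Apply Lemma 6 to $d=d_k$, with $\varepsilon=n^{-1/2}$ and $\delta_j=4^{j-1}/m$ for $j\ge1$. Then $c_0=0$ and $c=\ln(1+y_k)$. For the first layer, $V_1\le\ell_1=\ell$. For $j\ge2$, we have $\ell_j\le\ln4$ and $V_j\le\pi_{jk}\ln4$, where

$$\pi_{jk}=\mu\big\{a\ \big|\ \mu\{z\mid d_k(a,z)>0\}>\delta_{j-1}\big\}.$$

For fixed $a$, the sets $\{z\mid d_k(a,z)>0\}$ are disjoint. Hence $\frac1m\sum_k\pi_{jk}\le4^{2-j}$.

Using $\sqrt{v(v+2c)}\le v+c$ in (4), we get

$$y_k\le\sqrt2\,\ell+(1+\sqrt2)\ln(1+y_k)+\sqrt2\sum_{j\ge2}\sqrt{\pi_{jk}}\,\ln(4+4y_k).$$

The function $v\mapsto\ln^2(4+4v)$ is concave on $[0,\infty)$. By the Cauchy–Schwarz and Jensen inequalities, the average over $k$ of $\sqrt{\pi_{jk}}\ln(4+4y_k)$ is at most $2^{2-j}\ln(4+4y)$. Therefore

$$y\le\sqrt2\,\ell+6\ln(4+4y).$$

This implies first $y=O(1+\ell)$ and then $y\le\sqrt2\,\ell+O(\ln(2+\ell))$. The bound $O(m\sqrt n\,\ell)$ follows if $m\le\sqrt n$. Otherwise it is trivial, since then $m\sqrt n\,\ell\ge n\ln2$. □

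### 5.2 The lower bound

Let $\mathcal X=\mathcal L=[0,1]$, with both similarities equal to one minus the distance. Put $\xi_k=1-\alpha_{k-1}$, so that $\sigma_{\mathcal X}(0,\xi_k)\in A_k$. Choose

$$\eta=\frac1{2+\ell},\qquad \Delta=\sqrt{2/n},\qquad\rho=(1-\eta)\Delta,\qquad 0<\kappa<\tfrac13.$$

To generate a case, draw a parameter $v$ uniformly from $[0,1)$. With probability $1-\eta$, the case is the *anchor* $\langle0,(2+v)/3\rangle$. For each $k$, with probability $\eta/m$, it is the *$k$-probe* $\langle\xi_k,\kappa v\rangle$.

The policy is a cyclic version of the rule in [12]. It keeps a number $r$, initially $0$. If an anchor arrives with $(v-r)\bmod1\in(0,\Delta]$, it replaces the memory, and $r$ grows by this residue. All other cases are rejected. Replacements thus occur independently with probability $\rho$, and their increments are uniform on $(0,\Delta]$. As long as $r<1$, the stored labels increase.

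After $n$ steps, $r$ has mean $1-\eta$ and variance at most $2\Delta$. By Chebyshev's inequality, the probability $P$ that it is below $1-\Delta$ satisfies $P=1-O(n^{-1/2}\ln^2n)$.

Call a probe *fresh* if it arrives while $0<r<1$ and its label is smaller than those of all probes of its type since the last replacement. Suppose the labels of all anchors among the $n$ cases differ pairwise by more than $\kappa$. Then a fresh $k$-probe is an error. Indeed, its label distance to the stored anchor exceeds all earlier distances between stored anchors and $k$-probes. It also exceeds $1/3$, which bounds the distance between two anchors.

The supposition fails with probability tending to $0$ as $\kappa\to0$, and freshness does not depend on $\kappa$. So $W(n,m)$ is at least the expected number of fresh probes.

We sum over the arrival time $t$ of the probe and the time $s$ of the last replacement. It suffices that $r<1-\Delta$ before step $s$, which has probability at least $P$. Thus

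$$
\begin{aligned}
W(n,m)&\ge P\sum_{t=1}^n\eta\int_0^1\sum_{s=1}^{t-1}\rho\Big(1-\rho-\frac{\eta v}m\Big)^{t-1-s}dv\\
&\ge P\sum_{t=1}^n\big(1-(1-\rho)^{t-1}\big)\int_0^1\frac{\eta\rho\,dv}{\rho+\eta v/m}\\
&\ge P\,(n\rho-1)\,m\ln\Big(1+\frac\eta{m\rho}\Big).
\end{aligned}
$$

Here $P(n\rho-1)=(1-O(\eta))\sqrt{2n}$, and this is at least $\sqrt{2n}/3$ for large $n$. Since $\eta/(m\rho)\ge(\eta/\sqrt2)\sqrt n/m$, the logarithm is at least

$$\max\{\ell+\ln(\eta/\sqrt2),\ \eta\ell/\sqrt2\}.$$

This maximum is both $\ell-O(\ln(2+\ell))$ and $\Omega(\ell)$, which completes the proof of Theorem 3. □

The construction depends on $n$, but polynomial growth does not require this.

**Observation 7** *For the distribution of Observation 2, a single policy makes $\Omega(\sqrt n/\ln n)$ errors as $n\to\infty$, almost surely. Here the implied constant is random.*

*Proof.* Write the nonzero labels as $(2+v)/3$. Let $r$ be the parameter of the stored case, initially $0$, and let $\Delta_t=1/(\sqrt t\,\ln(t+2))$. Replace the memory in step $t$ if $r<v\le r+(1-r)\Delta_t$.

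The sum of $\Delta_t$ over the replacement steps has expectation at most $\sum_t\Delta_t^2<\infty$. Hence $1-r$ has a positive limit almost surely, and the conditional replacement probabilities $(1-r)\Delta_t/2$ sum to order $\sqrt n/\ln n$. By Lévy's extension of the Borel–Cantelli lemma, the number of replacements is asymptotic to this sum. By the same lemma, asymptotically half of them are followed immediately by the label $0$, which is then an error. □

## 6 Restricted Policies

### 6.1 A grace period

The policies above reject most cases on arrival. Say that a policy grants a *grace period* $w\ge1$ if $M_t$ always contains the last $\min\{w,t\}$ cases. Any two cases arriving at most $w$ steps apart are then compared in (2). Let $W_w(n,m)$ be the worst-case expected number of errors over such policies.

**Theorem 8** *For $1\le w\le n$,*

$$W_w(n,m)=O\big(m\,((n/w)^{1/3}+\ln^2n)\big).$$

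*For $w\le n/100$, we also have $W_w(n,m)=\Omega(\min\{n,\ m(n/w)^{1/3}\})$.*

Thus one protected case changes the exponent from $1/2$ to $1/3$. A polylogarithmic worst-case guarantee, however, needs a grace period of nearly linear length.

*Proof of the upper bound.* Fix $k$, write $d=d_k$ and $\theta_t=\theta_{k,t}$, and count errors of type $k$. Continue the process beyond step $n$ by storing everything. Put $b=\lceil w/2\rceil$ and divide time into *blocks* of $2b$ steps. All pairs within a block are compared.

*One block.* Given the past, a block contains $O(\ln n)$ errors in expectation. Suppose first that the $j$th case of the block is an error caused by a stored case from the same block. Then it is $k$-essential among the first $j$ cases of the block, which has probability at most $2/j$. The other errors are hits of the threshold process whose memory is restricted to cases older than the block. That process admits nothing. Lemma 6 with $\varepsilon=1/(2b)$ bounds its expected number of hits by $2\ln(1+2b)$.

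*One epoch.* Let $T=2bR<n$, where $R$ is a power of two, and put $K=(T/b)^{1/3}+\ln n$. We claim that steps $T+1,\dots,2T$ contain $O(K)$ errors in expectation. Summing over the first block, the $O(\ln n)$ epochs and the $m$ types then proves the upper bound.

Let $f(\tau)$ be the probability that two independent samples of size $b$ contain a cross pair with $d>\tau$, and put $f=f(\theta_T)$. Each of the first $R$ blocks supplies an independent pair of such samples, and $\theta_T$ is at least the largest cross value in each. By the quantile argument in Step 1 of Lemma 6,

$$\Pr(f>y)\le(1-y)^R.$$

In particular, $\Lambda=Tf/b$ satisfies $\mathsf E\Lambda\le2$. By the block estimate, the event $f>1/4$ contributes at most $(3/4)^RR\cdot O(\ln n)=O(\ln n)$ errors. From now on, condition on $\mathcal F_T$ and assume $f\le1/4$.

Define

$$B=\{z\mid q_z(\theta_T)>1/b\},\qquad p=(\mu\otimes\mu)\{(z,z')\mid z,z'\notin B,\ d(z,z')>\theta_T\}.$$

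A cross pair exists if the first sample meets $B$ and the second contains a partner of its first member in $B$. Since $1-(1-y)^b\ge(1-1/e)\min\{1,by\}$, this shows $f\ge\frac13\min\{1,b\mu(B)\}$.

Next, let $Y$ count the cross pairs with $d>\theta_T$ and both members outside $B$. Then $\mathsf EY=b^2p$. By the symmetry of $d$ and the definition of $B$, the ordered pairs of cross pairs sharing exactly one member contribute at most $2\,\mathsf EY$ to $\mathsf EY^2$. So

$$f\ge\frac{(\mathsf EY)^2}{\mathsf EY^2}\ge\frac{\mathsf EY}{3+\mathsf EY}$$

whenever $p>0$. As $f\le1/4$, these two estimates give

$$\mu(B)\le3f/b,\qquad p\le4f/b^2. \tag{10}$$

The expected number of arrivals in $B$ during the epoch is thus at most $3\Lambda$. Every other error is a hit of the threshold process with the same memories and thresholds and with

$$d'(a,z)=d(a,z)\,\mathbb I\{z\notin B\}.$$

Apply Lemma 6 to this process over the $T$ steps of the epoch, with $\varepsilon=K/T$ and $\delta_j=(4^j-1)\varepsilon$. Then $\ell_j=\ln4$, and both $J$ and $c_0$ are $O(\ln n)$. Write $q'_a$ for the tail function associated with $d'$. The $j$th layer of $a$ has mass at most $q'_a(\theta_T)/(4^{j-1}\varepsilon)$ above $\theta_T$. We use this bound for $a\notin B$ and the bound $\ln4$ for $a\in B$. By (10) and $T/b\le K^3$,

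$$TV_j\le T\mu(B)\ln4+\frac{Tp}{4^{j-1}\varepsilon}\le5\Lambda+4^{2-j}\Lambda K^2.$$

Hence $\sum_j\sqrt{TV_j}=O(K\sqrt\Lambda)$. If $Ky$ is the conditional expected number of hits, (4) becomes

$$y\le O(1)+\ln(1+y)+O\Big(\sqrt{\Lambda(1+\ln(1+y))}\Big)\le O(1+\Lambda)+2\ln(1+y).$$

So $y=O(1+\Lambda)$, and taking expectations proves the claim. □

*Proof of the lower bound.* Use the spaces of Section 5.2. Put

$$K=\lfloor(n/(100w))^{1/3}\rfloor,\qquad\rho=K/n,\qquad s=\lfloor n/(2K)\rfloor,\qquad m'=\min\{m,s\}.$$

Give probability $\rho$ to each anchor $a_i=\langle0,(2+i/K)/3\rangle$, $1\le i\le K$, and to each $k$-probe $\langle\xi_k,0\rangle$, $1\le k\le m'$. This uses mass at most $1/100+1/2$. Put the rest on $\langle0,1/2\rangle$. Only anchor–probe pairs have label distance above $1/2$.

Divide the first $2sK$ steps into $K$ intervals of length $2s$. Besides the protected cases, the policy keeps exactly the copies of $a_i$ that arrive in the first half of the $i$th interval, for each $i$.

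Call $k$ *spoiled* if some $k$-probe and some anchor arrive at most $w$ steps apart. This has probability at most $2nwK\rho^2\le1/50$. If $k$ is not spoiled, $k$-probes are compared only with anchors that arrived earlier and were kept.

Since $s\rho\ge1/4$, the following event has probability at least $(1-e^{-1/4})^2>1/25$: the $i$th interval contains $a_i$ in its first half and a $k$-probe in its second half. If it occurs and $k$ is not spoiled, the first $k$-probe after the first kept copy of $a_i$ is an error. These errors are distinct for distinct pairs $(i,k)$. The expected number of errors is therefore at least $m'K/50$. □

### 6.2 Storing only the errors

A classical policy, used in the condensed nearest neighbor rule [7] and in IB2 [1], stores the first case and afterwards exactly those cases that are predicted wrongly.

**Theorem 9** *For $2\le m\le n$, the worst-case expected number of errors of this policy is $\Theta(\sqrt{mn})$.*

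*Proof.* For the upper bound we adapt the first-moment argument for increasing subsequences [6]. A correct step changes nothing, so the $k$th threshold is always the maximum of $d_k$ over pairs of stored cases. Each stored case after the first is thus $k$-essential, for some $k$, among itself and its stored predecessors.

Consider $r+1$ i.i.d. cases. Condition on their unordered values and reveal their order backwards. By Observation 1, they form a sequence with the above property with probability at most $\prod_{j=2}^{r+1}(2m/j)\le(2m)^r/r!$. Hence the probability of at least $r$ errors is at most

$$\binom nr\frac{(2m)^r}{r!}\le\Big(\frac{2e^2mn}{r^2}\Big)^r.$$

This is at most $2^{-r}$ for $r\ge2e\sqrt{mn}$. The expectation is therefore at most $2e\sqrt{mn}+1$.

For the lower bound, let $K=\lceil\sqrt{n/(m-1)}\,\rceil$ and keep the label space of Section 5.2. Take three instances $o,o_0,o_1$ with labels $1/2,0,1$, each of probability $1/4$. For each $2\le k\le m$, add a *chain* of instances $(k,1),\dots,(k,K)$. Here $(k,i)$ has label $1/2+(-1)^ii/(2K)$ and probability $\rho=1/(4(m-1)K)$. Writing $(k,0)=o$, let $(k,i-1)$ and $(k,i)$ have similarity $\alpha_{k-1}$. All other pairs of distinct instances have similarity $0$.

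With probability $1/64$, the first three instances are $o,o_0,o_1$. All three are then stored, and the first threshold becomes $1$. The label distances $(2i-1)/(2K)$ increase along each chain. From then on, an error occurs exactly when the first unstored element of some chain arrives.

The number of errors on one chain is thus distributed as $\min\{K,Y\}$, where $Y$ is binomial with parameters $n-3$ and $\rho$. We have $\mathsf EY\le K/4$ and $\min\{K,Y\}\ge Y-Y^2/(4K)$. Hence $\mathsf E\min\{K,Y\}\ge\mathsf EY/2$. The expected number of errors is at least $(n-3)/(512K)=\Omega(\sqrt{mn})$. □

## 7 Summary

For a fixed partition, the expected proportion of wrong credible sets tends to $0$ under every maintenance policy, provided that deletions are final and the learned profile is retained. The logarithmic error bound of the full-memory learner does not survive. We have determined the worst case for every $m$, including the leading constant when $m=o(\sqrt n)$. A practical consequence is that a new case should be kept until it has been compared with its successor. This costs one extra comparison per step and lowers the worst case to order $mn^{1/3}$.

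The lower bounds need rich label sets, which is the setting the method was designed for. If $\sigma_{\mathcal L}$ takes only $N$ values, there are fewer than $mN$ errors under any policy, since every error raises a threshold. We have not treated local similarity profiles, or policies that can inspect future cases.

## References

1. D.W. Aha, D. Kibler, and M.K. Albert. Instance-based learning algorithms. *Machine Learning*, 6(1):37–66, 1991.
2. M. Anthony and J. Ratsaby. A probabilistic approach to case-based inference. *Theoretical Computer Science*, 589:61–75, 2015.
3. A. Block, A. Rakhlin, and A. Shetty. On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987, 2024.
4. F.T. Bruss and J.B. Robertson. 'Wald's lemma' for sums of order statistics of i.i.d. random variables. *Advances in Applied Probability*, 23:612–623, 1991.
5. A.V. Gnedin. Sequential selection of an increasing subsequence from a sample of random size. *Journal of Applied Probability*, 36:1074–1085, 1999.
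6. J.M. Hammersley. A few seedlings of research. In *Proceedings Sixth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pages 345–394, 1972.
7. P.E. Hart. The condensed nearest neighbor rule. *IEEE Transactions on Information Theory*, 14:515–516, 1968.
8. E. Hüllermeier. Instance-based learning of credible label sets. In *Proceedings KI 2003*, LNCS 2821, pages 450–464. Springer, 2003.
9. E. Hüllermeier. Instance-based prediction with guaranteed confidence. In *Proceedings ECAI 2004*. IOS Press, 2004.
10. E. Hüllermeier. Credible case-based inference using similarity profiles. *IEEE Transactions on Knowledge and Data Engineering*, 19(6):847–858, 2007.
11. P. Kar, B.K. Sriperumbudur, P. Jain, and H.C. Karnick. On the generalization ability of online learning algorithms for pairwise loss functions. In *Proceedings ICML 2013*. arXiv:1305.2505.
12. S.M. Samuels and J.M. Steele. Optimal sequential selection of a monotone sequence from a random sample. *Annals of Probability*, 9:937–947, 1981.
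13. B. Smyth and M.T. Keane. Remembering to forget. In *Proceedings IJCAI-95*, pages 377–382. Morgan Kaufmann, 1995.
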